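# Hidden communities in partial networks of unknown size

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Han and Yang infer the number of communities in a dense stochastic block model from one individual's two-step view. We ask how sparse the network can be when the alternative need not have independent edges and the number of unseen nodes is unknown. Fix a prime power $K$ and a strength $\lambda\in(0,1)$, and let $\log^4 n\le d\le n^{2/5-\epsilon}$. We construct a random network with $K$ communities of about $n$ nodes each, in which every node has about $d$ friends, including a fixed fraction in every community. Its adjacency matrix is within $o(d)$ of a rank-$K$ block matrix in spectral norm. Yet a random individual's view is asymptotically indistinguishable, in total variation, from a view of the one-community model $G(n+1,d/n)$. Conversely, suppose $\lambda\ge1/2$ or $K\lambda^2\ge2$. For $d\gg n^{2/5}$ we give a test of vanishing size under which a constant fraction of individuals reject in every nearly regular network with such communities. The critical exponent in these cases is therefore $2/5$.

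*Key words and phrases:* Community structure, local-to-global principle, lower bound, partial network.

## 1. Introduction

Tests for the number of communities $K$ usually compare a network with a fitted stochastic block model (SBM). Bickel and Sarkar (2016) and Lei (2016) did so through extreme eigenvalues of the full adjacency matrix. Han et al. (2024) introduced a setting in which only the paths of length at most two from one individual are observed. In that setting, Zhu, Han and Yang (in press) test $K=K_0$ against $K>K_0$ for $K_0=1,2,\ldots$ and obtain a consistent estimator in dense SBMs. They name sparse networks and richer models as directions for further work.

Within the SBM, much sparsity can be tolerated. If the network has $n$ nodes and degree $d$, the edges between the individual's friends and the remaining nodes form a bipartite block model with about $d$ rows and $n$ columns. The detection threshold for the symmetric two-community bipartite model (Florescu and Perkins, 2016) corresponds to $d\asymp n^{1/3}$. Such results use the independence of edges to pass from the view to the whole network. This paper asks what survives without it.

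The difficulty already arises in the first test of the sequence,

$$H_0:K=1\quad\text{against}\quad H_1:K>1. \tag{1.1}$$

We keep the null model and allow any nearly regular network with communities under $H_1$. The individual does not know how many nodes lie outside the view. Disconnected communities are then trivially invisible, so we require every node to have a fixed fraction of its friends in every community.

Our main result is an example. For prime powers $K$ and degrees from $\log^4n$ to $n^{2/5-\epsilon}$, communities of any fixed strength can be hidden from a typical individual, even though the full network is spectrally close to an SBM. We match the example with a test for $d\gg n^{2/5}$, valid when the communities are sufficiently strong or numerous. Its guarantee is that a constant fraction of individuals reject.

The closest model-free results are local-to-global spectral criteria (Żuk, 2003; Oppenheim, 2018), which inspired our test. They need the graph among a node's friends to be connected, which under $H_0$ requires $d\gg n^{1/2}$. The four-cycle criterion for quasirandomness (Chung and Graham, 2002) also requires $d\gg n^{1/2}$, and it uses the size of the network.

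There is also a parallel with random groups in the square model. These lack property (T) below density $3/8$ (Odrzygóźdź, 2019) and have it above $5/12$ (Orlef and Odrzygóźdź, 2026). Density $3/8$ means about $d^{3/2}$ four-cycles through a node, as does $d=n^{2/5}$ here. We borrow from that subject the idea of cuts that cross opposite sides of squares. Those results concern infinite Cayley graphs from one random model. We need a finite network with a prescribed law for the view, and a test that works against every network in the alternative.

Section 2 gives the setup and the test, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material below.

**Notations.** We write $\|\cdot\|$ for the spectral norm, $d_{TV}$ for total variation distance and $\mathsf K_{2,k}$ for the complete bipartite graph with parts of sizes $2$ and $k$. The notation $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\gg y_n$ means $x_n/y_n\to\infty$. An event holds w.h.p. if its probability tends to one.

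## 2. Methodology

### 2.1 Setup: views and communities

The *friends* of a node $o$ in a graph $G$ are its neighbours. The *view* $\mathcal V(G,o)$ consists of all edges that touch a friend of $o$. It is rooted at $o$ and taken up to isomorphism. This is the partial adjacency matrix of Han et al. (2024) with its zero rows and columns deleted. In the dense regime of Zhu, Han and Yang there are w.h.p. no such rows.

Under $H_0$ the network is the Erdős–Rényi graph $G(n+1,p)$, and $d=np$.

To describe $H_1$, let $\mathbf T$ be a symmetric stochastic $K\times K$ matrix with positive entries. Let $\mathcal G(\mathbf T,\eta)$ be the class of finite graphs with two properties:

- All degrees are positive and within a factor two of each other.
- There are labels $\sigma(v)\in\{1,\ldots,K\}$ such that, for every node $v$ and label $l$, the fraction of friends of $v$ labelled $l$ is within $\eta$ of $T_{\sigma(v)l}$.

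The main case is the planted partition matrix $\mathbf T_\lambda$ of *strength* $\lambda\in(0,1)$. Its off-diagonal and diagonal entries are

$$b=(1-\lambda)/K,\qquad a=\lambda+b. \tag{2.2}$$

### 2.2 Motivation

Informally, a view can look null only if friends who share a further neighbour have labels that behave like those of unrelated friends. For four-cycles this can be arranged by making them parallelograms in an abelian group. The two sides at each corner are then unrelated, while opposite sides are equal. For $\mathsf K_{2,3}$, the requirements at its five nodes may conflict.

**Definition 1.** The matrix $\mathbf T$ is *$k$-concealable* if there is a random labelling of $\mathsf K_{2,k}$ with the following property at every node: given that its label is $l$, the labels of its neighbours are independent with law $T_{l\cdot}$.

Under $H_0$ an edge lies in about $d^5/n^2$ copies of $\mathsf K_{2,3}$. A conflict becomes visible when this number is large, which suggests the exponent $2/5$. Below that exponent a view may still contain polynomially many copies of $\mathsf K_{2,3}$, as well as triangles and other small graphs. The example must reproduce their joint law.

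### 2.3 Test statistic

Fix $k\ge3$. A *frame* is a tuple $(x,y;z_1,\ldots,z_k)$ of distinct nodes in which every $z_i$ is adjacent to both $x$ and $y$. Let $o$ have friend set $F$, with $m=|F|$. For subsets of $F$, define

$$C_o(S_1,\ldots,S_k)=\#\{\text{frames}:x=o,\ z_i\in S_i\text{ for all }i\},$$

$$C'_o(S,S')=\#\{\text{frames}:z_1=o,\ x\in S,\ y\in S'\}.$$

Both are functions of the view. With $h_o=C_o(F,\ldots,F)$, set

$$D_k(o)=\max\left\{\max_{S_1,\ldots,S_k}\left|\frac{C_o(S_1,\ldots,S_k)}{h_o}-\prod_i\frac{|S_i|}{m}\right|,\ \max_{S,S'}\left|\frac{C'_o(S,S')}{h_o}-\frac{|S||S'|}{m^2}\right|\right\}, \tag{2.3}$$

and put $D_k(o)=\infty$ if $h_o=0$. The individual rejects $H_0$ when $D_k(o)>\eta$. The rule uses neither $n$ nor $p$.

## 3. Asymptotic properties

The example requires two assumptions.

**Assumption 1.** *The prime power $K\ge2$ and the strength $\lambda\in(0,1)$ are fixed.*

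**Assumption 2.** *For some fixed $\epsilon>0$, we have $\log^4n\le d\le n^{2/5-\epsilon}$.*

**Theorem 1.** *(Hidden communities) Under Assumptions 1 and 2, there is a random graph $G_n$ with $K$ labelled communities, adjacency matrix $\mathbf A$ and membership matrix $\mathbf\Pi$ such that the following hold.*

*(a) W.h.p. every community has $(1+o(1))n$ nodes, and every node $v$ has $(1+o(1))d\,(\mathbf T_\lambda)_{\sigma(v)l}$ friends in community $l$, uniformly in $v$ and $l$.*

*(b) W.h.p. $\|\mathbf A-p\,\mathbf\Pi\mathbf T_\lambda\mathbf\Pi^T\|=o(d)$.*

*(c) For a uniformly chosen node $o$, the total variation distance between the law of $\mathcal V(G_n,o)$ and the law of a view in $G(n+1,p)$ tends to zero.*

By (b), $\mathbf A$ has one eigenvalue near $d$ and $K-1$ eigenvalues near $\lambda d$, and all others are $o(d)$. Thus $K$ is evident from the full network. By (c), any estimator based on the view that is consistent under $H_0$ returns $\widehat K=1$ w.h.p.

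The next two theorems concern the test. They do not use Assumptions 1 and 2.

**Theorem 2.** *(Asymptotic size) Fix $k\ge3$. If $d\gg n^{(k-1)/(2k-1)}$, then $D_k(o)\to0$ in probability under $H_0$.*

**Theorem 3.** *(Model-free power) If $\mathbf T$ is not $k$-concealable, there is $\eta>0$ such that, in every $G\in\mathcal G(\mathbf T,\eta)$, at least a fraction $\eta$ of the nodes satisfy $D_k(o)>\eta$.*

**Proposition 1.** *(i) If $\mathbf T$ has an eigenvalue $\lambda$ with $1/(k-1)<\lambda^2<1$, then it is not $k$-concealable. (ii) If $a^2>2b$ in (2.2), then $\mathbf T_\lambda$ is not $3$-concealable. This holds whenever $\lambda\ge1/2$ or $K\lambda^2\ge2$.*

For instance, the two-community design with probabilities $3r$ and $r$ in the simulations of Zhu, Han and Yang has $\lambda=1/2$.

**Corollary 1.** *(Critical exponent) Suppose Assumption 1 holds, and let $d=n^\alpha$ for a fixed $\alpha\in(0,1)$.*

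*(i) If $\alpha<2/5$, then for any sequence of tests based on the view there are deterministic networks satisfying the conclusions of Theorem 1(a) and (b) in which the average rejection probability over individuals is at most the size of the test plus $o(1)$.*

*(ii) If $\alpha>2/5$ and $a^2>2b$, then for some $\eta>0$ the test $D_3(o)>\eta$ has size $o(1)$, and at least a fraction $\eta$ of individuals reject in every network of $\mathcal G(\mathbf T_\lambda,\eta)$.*

*(iii) For any $\lambda$, conclusion (ii) holds with $D_k$ in place of $D_3$ if $k>1+\lambda^{-2}$ and $\alpha>(k-1)/(2k-1)$.*

## 4. Discussion

When the network size is unknown, no extension of the sequential procedure can cover both degrees $n^\alpha$ with $\alpha<2/5$ and all networks that are spectrally close to block models.

The example has about $Kn$ nodes, while the null network it imitates has $n+1$. Theorem 1 therefore does not apply to an observer who knows the exact number of non-isolated nodes. We also leave open the boundary case $\alpha=2/5$, null hypotheses with $K_0\ge2$, and the exact exponent when $a^2\le2b$. In the last case, Corollary 1 places it in $[2/5,1/2)$. Finally, (2.3) maximizes over subsets, and we make no claim about its computational cost.

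## Supplementary Material

### S1. Proof of Theorem 1

Put

$$\mu=np^2,\qquad \nu=n^3p^5=d\mu^2,\qquad\theta=\nu^{1/3}.$$

Each is bounded by a negative power of $n$. Fix an integer $U\ge5$ with $n\theta^U\to0$. Constants may depend on $K,\lambda,\epsilon$ and $U$. We write $X\approx Y$ when the total variation distance between their laws tends to zero.

We use four standard facts.

- **(P1)** $d_{TV}(\mathrm{Bin}(r,q),\mathrm{Poi}(rq))\le q$.
- **(P2)** For an integer $j\ge0$, the squared Hellinger distance between $j+\mathrm{Poi}(x)$ and $\mathrm{Poi}(y)$ is $O(\{j^2+(x-y)^2\}/x)$. Squared Hellinger distance is subadditive over independent coordinates.
- **(P3)** Suppose $y,y'\sim d$, and $V$ is an independent integer variable with $\mathrm{Var}\,V=o(d)$ and $y+\mathbb EV=y'+o(\sqrt d)$. Then $\mathrm{Poi}(y)+V\approx\mathrm{Poi}(y')$, by the local limit theorem.
- **(P4)** A sum of independent Bernoulli variables with success probabilities at most $q\le1/2$ has $\chi^2$-divergence $O(q^2)$ from the Poisson law of the same mean (Zacharovas and Hwang, 2010).

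We first describe the null view as a union of independent small pieces. We then plant those pieces on the lines of a finite geometry.

#### S1.1 Clusters

In a view with friend set $F$, call a node *outer* if it is neither the root nor a friend. For nonempty $S\subseteq F$, let $N_S$ count the outer nodes whose set of neighbours is $S$. An outer node with one neighbour is *private*. Deleting the private nodes leaves the *skeleton*, which is the union of the edges, triangles and four-cycles through the root.

A pair $S$ with $N_S=1$ is a *square*. A *tie* is one of the following:

- an edge between two friends;
- a pair $S$ with $N_S\ge2$;
- an outer node with at least three neighbours.

The ties divide $F$ into connected components. A component, together with the root, its ties and its internal squares, is a rooted graph that we call a *cluster*. Let $\bullet$ denote the cluster with one friend.

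For a rooted graph $H$, let $u(H)$, $e(H)$ and $m(H)$ count its non-root nodes, edges and friends. Define

$$f(H)=3e(H)-5u(H),\qquad w(H)=n^{u(H)}p^{e(H)}=\theta^{u(H)}p^{f(H)/3}. \tag{S.1}$$

Neither $f$ nor $w$ depends on the choice of root.

In a cluster, each friend contributes $-2$ to $f$ and each square contributes $1$. A tie on $j$ friends contributes $2(j-1)$ plus the following excess.

| Tie | Excess |
|---|---|
| Outer node with three neighbours, or pair with $N_S=2$ | $0$ |
| Edge, outer node with four neighbours, or pair with $N_S=3$ | $1$ |
| Any other tie | at least $2$ |

Connectivity gives $\sum_{\rm ties}(j-1)\ge m(H)-1$, with equality exactly when the ties form a hypertree. Hence $f(H)\ge-2$.

Call $H$ *plain* if $f(H)=-2$. This means that it is a hypertree of ties of excess zero, with no square. If $f(H)=-1$, it is a hypertree that differs from this description by exactly one tie of excess one or exactly one square.

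Let $\mathcal C$ be the finite set of clusters with $f\le-1$ and $u\le U$. For $H\in\mathcal C$, put

$$\Lambda_H=w(H)e^{-\nu m(H)}/\mathrm{aut}(H),$$

where automorphisms of rooted graphs fix the root. Then $\Lambda_\bullet\sim d$. Other plain clusters have $\Lambda_H=O(d\nu)$, and clusters with $f=-1$ have $\Lambda_H=O(d\mu)$.

To *glue a gadget* to a graph is to attach a copy of $\mathsf K_{2,3}$ along one existing edge, using three new nodes. This preserves $f$ and multiplies $w$ by $\nu$. A cycle that uses a new node and leaves the gadget has length at least five. Thus gluing creates no triangle, and every new four-cycle lies in the new gadget. The plain clusters are exactly the graphs obtained from $\bullet$ by gluing along edges at the root.

Consider the following growth process. Start from a graph $H$ of bounded size with some edges declared active. Each active edge independently receives $\mathrm{Poi}(\nu/2)$ gadgets in each of its two orientations. We use two rules: the active edges, old and new, are either exactly those at the root or exactly those not at the root.

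An outcome $B$ with $g$ gadgets and $j$ active edges in total has probability

$$\nu^ge^{-\nu j}/\mathrm{aut}(B\mid H), \tag{S.2}$$

where outcomes and automorphisms are taken with $H$ fixed pointwise. This follows by induction on generations. The Poisson factorials account for permutations of identical branches, and the factors $1/2$ account for exchanging the two new degree-two nodes of a gadget.

For fixed $g$, the process produces at least $g$ gadgets with probability $O(\nu^g)$, since the first $e(H)+5g$ active edges must then receive at least $g$. Therefore

$$\mathbb P\{u(B)>U\}=O(\theta^{U+1-u(H)}). \tag{S.3}$$

Start from $\bullet$ with the root edges active. By (S.2), summed over the orbits of the starting friend, the outcome is isomorphic to a given plain cluster $H$ with probability $m(H)\Lambda_H/d$. Together with (S.3), this gives

$$\sum_{H\in\mathcal C}m(H)\Lambda_H=d+O(1+d\mu)=d+o(\sqrt d). \tag{S.4}$$

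#### S1.2 The null view

Set

$$\mu_*=\frac{\mu(1-\mu)}{1+\mu(1-\mu)},\qquad \bar d=d(1-\mu).$$

For skeletons $J$ and $J'$, form $J\oplus J'$ by identifying their roots and making each pair of friends from different summands a square, independently with probability $\mu_*$. This operation is commutative and associative in law.

For a finitely supported measure $\Lambda'$ on skeletons, let $\mathrm{Po}(\Lambda')$ be the $\oplus$-sum of independent $\mathrm{Poi}(\Lambda'_J)$ numbers of copies of each $J$.

**Lemma S1.** *Up to $o(1)$ in total variation, the null view is $\mathrm{Po}(\Lambda)$ with independent $\mathrm{Poi}(\bar d)$ numbers of private nodes attached to the friends.*

*Proof.* We first show that w.h.p. all clusters lie in $\mathcal C$. The expected number of copies of a fixed rooted graph $J$ at $o$ is at most $w(J)$. By (S.1), this tends to zero if $u(J)\ge1$ and $f(J)\ge0$, or if $u(J)>U$ and $f(J)\ge-2$.

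The first case excludes clusters with $u\le U$ and $f\ge0$. It also excludes $\mathsf K_{2,5}$, so each tie involves at most five non-root nodes. A cluster with $u>U$, assembled one tie or square at a time while staying connected, then passes through a graph with $U<u\le U+5$ and $f\ge-2$. The second case excludes this.

Now condition on $F$. W.h.p. $|m-d|\le\sqrt d\log n$. By (P1), at a cost of at most $mp=o(1)$, we may take the $N_S$ to be independent Poisson variables. For $|S|=j$ the mean is

$$(n-m)p^j(1-p)^{m-j}=n(1-\mu)p^j\{1+O(\mu^2+p\sqrt d\log n+jp)\}.$$

Replace these means by $n(1-\mu)p^j$. By (P2), the squared Hellinger cost is

$$O\Big(\sum_{j\ge1}\binom mj np^j(\mu^4+p^2d\log^2n+j^2p^2)\Big)=O(\nu^2+\nu\log^2n)=o(1).$$

The private counts now have the stated law and are independent of the skeleton. Given the clusters, the squares between them are independent with probability $\mu_*$.

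Sum out those squares and divide by the probability of having no tie. What remains factorizes over the clusters. Given $m$, and given that all clusters lie in $\mathcal C$, the probability of having $y_H$ clusters of each type $H$ is therefore proportional to

$$\mathbb I\Big(\sum_Hm(H)y_H=m\Big)\prod_H\frac{\widetilde w_H^{\,y_H}}{y_H!},\qquad \widetilde w_H=\{1+O(\mu)\}\frac{w(H)d^{-m(H)}}{\mathrm{aut}(H)}.$$

The weights $\widetilde w_H$ do not depend on $m$. This is also the conditional law of $\mathrm{Po}(\widetilde\Lambda)$ given $m$ friends, where $\widetilde\Lambda_H=\widetilde w_H(de^{-\nu})^{m(H)}$.

Since $\widetilde\Lambda_H=\{1+O(\mu)\}\Lambda_H$ and $d\mu^2\to0$, (P2) gives $\mathrm{Po}(\widetilde\Lambda)\approx\mathrm{Po}(\Lambda)$. Finally, (S.4), (P3) and (P1) show that the number of friends in $\mathrm{Po}(\Lambda)$ is within $o(1)$ of $\mathrm{Bin}(n,p)$ in total variation. ∎

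The next lemma shows that some changes of intensity are undetectable even when their total mass is large. Let $\Lambda^0$ equal $\Lambda/2$ on the plain clusters of $\mathcal C$, and zero elsewhere.

**Lemma S2.** *If $\Lambda',\Lambda''\ge\Lambda^0$, then*

$$d_{TV}(\mathrm{Po}(\Lambda'),\mathrm{Po}(\Lambda''))\le\sum_J|\Lambda'_J-\Lambda''_J|\,\Delta_J,$$

*where $\Delta_J\le1$. If $J$ has bounded size and its clusters are plain members of $\mathcal C$, then*

$$\Delta_J=O\big(\max_{J'}w(J')^{-1/2}\big).$$

*Here $J'$ ranges over nonempty unions of clusters of $J$, including the squares between them.*

*Proof.* Let $X=\mathrm{Po}(\Lambda^0)$ and $\Delta_J=d_{TV}(X\oplus J,X)$. For any independent skeleton $Y$, adding a copy of $J$ to $X\oplus Y$ changes its law by at most $\Delta_J$. Compare both intensities with their minimum, add the extra copies one at a time, and take expectations. This proves the first claim.

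For the second claim, list the clusters of $J$. Let $Z(X)$ count the ordered tuples of distinct clusters of $X$ that have these types and, with the squares between them, form a copy of $J$. Then $\mathbb EZ(X)\asymp w(J)$.

By the size-biasing identity for Poisson variables, $X\oplus J$ has density $Z/\mathbb EZ(X)$ with respect to the law of $X$. The $\chi^2$-divergence is thus

$$\{\mathbb EZ(X\oplus J)-\mathbb EZ(X)\}/\mathbb EZ(X).$$

The numerator counts tuples that use at least one added cluster. If the added clusters used form $J'$, the expected number of completions is $O(w(J)/w(J'))$. The bound follows. ∎

#### S1.3 Graphs that realize the clusters

A small graph planted in the network is seen by each of its nodes. We need planting rates that are correct from all these positions at once.

A *brick* is an unrooted graph with at most $U+1$ nodes, obtained from a member of $\mathcal C\setminus\{\bullet\}$ by gluing zero or more gadgets. Bricks have minimum degree at least two. Give a rooted brick $(B,o)$ the weight

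$$W(B,o)=w(B)e^{-\nu e(B)}/\mathrm{aut}(B,o).$$

Call $(B,o)$ *regular* if its skeleton belongs to $\mathcal C$ and $B$ can be obtained from that skeleton by gluing.

**Lemma S3.** *(i) For $H\in\mathcal C\setminus\{\bullet\}$, the regular rooted bricks with skeleton $H$ have total weight $\Lambda_H\{1-O(\theta^{U+1-u(H)})\}$. Both the absolute and the relative error are $o(1)$.*

*(ii) If $(B,o)$ is not regular, then $f(B)=-1$. Its skeleton is either one plain cluster or two plain clusters joined by one square.*

*Proof.* (i) Gluing away from the root preserves the skeleton, while gluing at the root adds a friend. The bricks in question are therefore the outcomes with $u\le U$ of the growth process from $H$ with the non-root edges active.

By (S.2) and the orbit–stabilizer formula, the outcome is isomorphic to $(B,o)$ with probability

$$\nu^ge^{-\nu\{e(B)-m(H)\}}\frac{\mathrm{aut}(H)}{\mathrm{aut}(B,o)}=\frac{W(B,o)}{\Lambda_H}.$$

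Now apply (S.3). The absolute error is $O(\theta^{U+1}p^{-2/3})=o(1)$.

(ii) If $f(B)=-2$, then $B$ is a tree-like union of gadgets and can be regrown from any one of them. The gadgets containing $o$ form a plain cluster. This cluster is the skeleton, and its gadgets can be glued first. Hence $(B,o)$ is regular.

Suppose $B$ comes from a cluster with $f=-1$. A tie of excess one forms a triangle or a $\mathsf K_{2,4}$ with the root. A square inside a three-friend tie forms, with that tie and the root, a $\mathsf K_{3,3}$ minus an edge. In these cases $B$ is obtained by gluing from one of these three core graphs.

If $o$ is outside the core, its skeleton is a plain cluster. The same holds if $o$ is one of the two degree-two nodes of the last core, since it sees only a $\mathsf K_{2,3}$ there. Every other core node sees the whole core as one cluster. The gadgets containing that node can be glued first, so the rooting is regular.

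In the remaining case, the cluster has root $r$ and a square $\{i,j\}$ with outer node $x$, and $r,x$ are the only common neighbours of $i,j$. Then $B$ is the union of three graphs, each grown from an edge by gluing. One contains the path $irj$, one the edge $ix$, and one the edge $jx$. They meet only at $i,x,j$, and $rixj$ is the only four-cycle outside the gadgets.

The rooting at $r$ is regular. Each of $i,x,j$ sees two plain clusters joined by one square. Every other node sees one plain cluster. ∎

#### S1.4 The network

The following lemma keeps the number of nodes proportional to $n$. It uses the alternating forms of Delsarte and Goethals (1975). Its point set is a linear section of a Grassmannian, as are the quintic del Pezzo surfaces used for codes by Blache et al. (2020). Sets of this size are asked for in Pavese (2023, Problem 5.7), so we include a proof.

**Lemma S4.** *For every prime power $s$, there are $s^2+1$ vectors in $\mathbb F_s^6$ of which any four are linearly independent.*

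*Proof.* Regard $E=\mathbb F_{s^5}$ as a vector space over $\mathbb F_s$. Define the linear map $\omega:\bigwedge^2E\to E$ by

$$\omega(x\wedge y)=xy^s-x^sy.$$

This value is zero only when $x,y$ are dependent.

We claim that $\omega$ maps $\bigwedge^2E'$ onto $E$ for every four-dimensional subspace $E'$. Otherwise, for some $\zeta\ne0$, the alternating form $\mathrm{Tr}\{\zeta\omega(x\wedge y)\}$ vanishes on $E'\times E'$. It then has rank at most two, so its radical has dimension at least three. But the radical consists of the solutions of $\zeta^sy^{s^2}=\zeta y$, of which there are at most $s^2$. This proves the claim.

It follows that $Y=\omega^{-1}(\mathbb F_s)$ has dimension six, and that $Y\cap\bigwedge^2E'$ has dimension two for every such $E'$.

There are $(s^2+1)(s^5-1)/(s-1)$ two-dimensional subspaces of $E$, and $\omega$ maps them to $E^*/\mathbb F_s^*$. Multiplying a subspace by $t$ multiplies its image by $t^{s+1}$. Since $s+1$ is coprime to $(s^5-1)/(s-1)$, all fibres have size $s^2+1$. Choose a nonzero vector $x\wedge y\in Y$ for each subspace in the fibre over $1$.

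These subspaces intersect pairwise trivially. Indeed, if $x\wedge y$ and $x\wedge y'$ represented two of them, a combination $x\wedge y''\ne0$ would lie in the kernel of $\omega$.

A combination of two chosen vectors with nonzero coefficients therefore has rank four, and its support is the sum of the two subspaces. This excludes a dependence among three vectors. A dependence among four would put all four subspaces in one four-dimensional support $E'$. Three independent vectors would then lie in $Y\cap\bigwedge^2E'$, which is impossible. ∎

**Points and lines.** Let $s$ be a power of $K$ with $s^5\asymp n/\log^2n$. Put $M=s^2+1$, and take $\mathbf v_1,\ldots,\mathbf v_M$ from Lemma S4. We may assume that

$$\#\{t:\xi\cdot\mathbf v_t=\xi_0\}=O(s^{3/2})\quad\text{for all }\xi\in\mathbb F_s^6\setminus\{0\},\ \xi_0\in\mathbb F_K. \tag{S.5}$$

For $\xi_0=0$ this is automatic. If $M'$ of the vectors lie in a hyperplane, their two-term combinations are distinct, so $\binom{M'}2(s-1)^2\le s^5$. For $\xi_0\ne0$, rescale the vectors by independent uniform nonzero scalars. Each count is then dominated by $\mathrm{Bin}(M,1/(s-1))$, and Chernoff's inequality and a union bound give (S.5).

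Choose $I\subset\{1,\ldots,M\}$ with $|I|=\lfloor(1-\lambda)M\rfloor$. In $\Gamma=\mathbb F_K\times\mathbb F_s^6$, define the subgroups

$$\Gamma_t=\big\{\big(\mathbb I(t\in I)\,\mathrm{Tr}_{\mathbb F_s/\mathbb F_K}(x),\ x\mathbf v_t\big):x\in\mathbb F_s\big\}.$$

Their cosets are called *lines*. The community of a point is its first coordinate.

Define $\rho$ and $\beta$ by

$$M(s-1)\rho\beta=d,\qquad\rho\beta^2=\mu_*, \tag{S.6}$$

and put $R=(s-1)\rho$ and $c=R\beta=d/M$. Direct calculation gives

$$\rho\sim n/s^6,\quad R\asymp\log^2n,\quad c=O(n^{-\epsilon}\log n),\quad\theta=O(c^{5/3}),\quad d(\rho\beta)^2\sim c^3. \tag{S.7}$$

In particular, $\rho,\beta\to0$.

**Nodes and edges.** Keep each point of $\Gamma$ independently with probability $\rho$. The kept points form the node set $V$. Given $V$, place a random graph on the kept points of each line, independently over lines, as follows.

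Suppose the line has $r$ kept points. If $r\notin[R/2,2R]$, use $G(r,\beta)$. This case has probability $n^{-\omega(1)}$.

Otherwise, put

$$\pi_j=\mathbb P\{\mathrm{Bin}(r-1,\beta)=j\},\qquad \gamma_j=M^{-1}\sum_{(B,o):\deg o=j}W(B,o).$$

Select one graph from the following list and place it uniformly at random on the kept points:

- a brick $B$, with probability $r\,w(B)e^{-\nu e(B)}/\{M\,\mathrm{aut}(B)\}$;
- a star with $j\ge2$ leaves, with probability $q_j=r(\pi_j-\gamma_j)$;
- a single edge, with probability $q_1=(r\pi_1-\sum_{j\ge2}jq_j)/2$;
- the empty graph, with the remaining probability.

These are valid probabilities for large $n$. By (S.1), $w(B)\le d\theta^{u(B)-1}$. Hence $\gamma_j=O(c\theta^{j-1})=o(c^j)$ for $2\le j\le U$, whereas $\pi_j\asymp c^j$. For $j>U$ we have $\gamma_j=0$. Also $\sum_{j\ge2}jq_j=O(rc^2)$, so $q_1\ge0$. The nonempty choices have total probability $O(Rc)=o(1)$.

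The network $G_n$ is the union of these graphs. The construction has two properties.

- **(L1)** Given $V$, each kept point of a line is joined to the other kept points of that line independently with probability $\beta$. Indeed, its degree has law $(\pi_j)$, and its neighbour set is uniform given its size.
- **(L2)** If $r\in[R/2,2R]$, a given kept point is the root of a copy of $(B,o)$ chosen for that line with probability $W(B,o)/M$.

#### S1.5 Proof of (a) and (b)

By (L1), a kept point is joined to the $M(s-1)$ points collinear with it independently with probability $\rho\beta$. Lines with $t\notin I$ stay in one community. Lines with $t\in I$ meet all communities equally. Since $\rho s^6\sim n$ and $d\ge\log^4n$, Chernoff's inequality and a union bound give (a).

For (b), let $\mathbf L=\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^T$, summed over all lines. Its eigenvectors are the characters of $\Gamma$, indexed by $(\xi_0,\xi)$, with eigenvalues

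$$s\cdot\#\{t:\xi\cdot\mathbf v_t=-\xi_0\,\mathbb I(t\in I)\}.$$

Write $\mathbf L=\mathbf L_0+\mathbf L_1$, where $\mathbf L_0$ is the spectral part with $\xi=0$. Both parts are positive semidefinite. Fourier inversion gives

$$\beta\mathbf L_0(x,y)=(1+o(1))\,p\,(\mathbf T_\lambda)_{\sigma(x)\sigma(y)}.$$

By (S.5), $\|\mathbf L_1\|=O(s^{5/2})$. The diagonal entries of $\mathbf L_1$ are at most $M$.

We use two consequences of Tropp (2012), for independent symmetric matrices $\mathbf X_i$ of dimension at most $n^2$ and norm at most $t$.

- If they are positive semidefinite, then w.h.p. $\|\sum\mathbf X_i\|=O(\|\sum\mathbb E\mathbf X_i\|+t\log n)$.
- If they are centred, then w.h.p. $\|\sum\mathbf X_i\|=O(\|\sum\mathbb E\mathbf X_i^2\|^{1/2}\sqrt{\log n}+t\log n)$.

Apply the first bound to $\mathbb I(x\in V)\mathbf L_1^{1/2}\mathbf e_x\mathbf e_x^T\mathbf L_1^{1/2}$. The sum of these matrices has the same norm as the principal submatrix $\mathbf L_1[V]$. Hence, w.h.p.,

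$$\beta\|\mathbf L_1[V]\|=O(ds^{-1/2}+d\log n/R)=o(d).$$

By (L1), $\mathbb E(\mathbf A\mid V)=\beta(\mathbf L[V]-M\mathbf I)$, and $\beta M=d/R=o(d)$.

It remains to bound $\mathbf A-\mathbb E(\mathbf A\mid V)$. Condition on a set $V$ for which every line has at most $2R$ kept points. The adjacency matrix $\mathbf A_\ell$ of a line has norm at most $2R$. By exchangeability, each nonzero row sum of $\mathbb E\mathbf A_\ell^2$ equals the second moment of a degree, which is $O(c)$. Thus $\|\sum_\ell\mathbb E\mathbf A_\ell^2\|=O(Mc)=O(d)$.

The second bound now gives an error $O(\sqrt{d\log n}+R\log n)=o(d)$. This proves (b).

#### S1.6 Proof of (c)

The construction is translation invariant, and $\mathbb E\big||V|/\mathbb E|V|-1\big|\to0$. We may therefore take $o=0$ and condition on $0\in V$. We may also condition on every line through $0$ having between $R/2$ and $2R$ kept points.

By Lemma S4, the points $i+j$, with $i\in\Gamma_t\setminus\{0\}$, $j\in\Gamma_{t'}\setminus\{0\}$ and $t<t'$, are distinct and lie on no line through $0$. Among the points on lines through $0$, the point $i+j$ is collinear only with $i$ and $j$. Friends on different lines are not collinear.

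Condition on the kept points and graphs of the lines through $0$. Any other line contains at most one friend. By (L1), the points $i+j$ therefore behave independently in the view. Each is kept with probability $\rho$, and is then joined independently with probability $\beta$ to each of $i,j$ that is a friend.

In particular, friends on different lines form squares independently with probability $\rho\beta^2=\mu_*$. The skeleton is thus the $\oplus$-sum of the $M$ independent skeletons within the lines through $0$.

**The skeleton.** Each of these is nonempty with probability at most $2c$. By (P1), their sum is within $O(c)$ of a law $\mathrm{Po}(\Lambda')$.

By (L2), each rooted brick contributes $W(B,o)$ to $\Lambda'$ at its skeleton. Stars and single edges contribute some mass $\kappa_j$ at the skeleton consisting of $j$ friends and nothing else. Here $\kappa_j\le M(2c)^j$.

The expected number of friends is $d+o(1)$, and irregular bricks have total weight $O(d\mu)$. Lemma S3 and (S.4) give

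$$\sum_jj\kappa_j=\Lambda_\bullet+o(\sqrt d),\qquad\sum_{j\ge2}j^2\kappa_j=O(dc). \tag{S.8}$$

Thus $\kappa_1\sim d$. We make three changes to $\Lambda'$. All intensities involved dominate $\Lambda^0$, so Lemma S2 applies.

1. Delete the masses $\kappa_j$ for $j>j_0$, where $j_0$ is fixed and $dc^{j_0}\to0$. Replace the regular contribution at each $H\ne\bullet$ by $\Lambda_H$. The total mass changed is $o(1)$, and (S.8) still holds.

2. Delete the irregular contributions. For such a brick $B$, Lemma S3(ii) shows that every $J'$ in Lemma S2 has $f(J')\le-2$. Hence $w(J')\ge\theta^{u(B)}p^{-2/3}$, while $W(B,o)\le\theta^{u(B)}p^{-1/3}$. Each of the finitely many rooted bricks costs $O(\theta^{u(B)/2})=o(1)$.

3. For $2\le j\le j_0$, replace each group of $j$ friends coming from a star by the $\oplus$-sum of $j$ copies of $\bullet$. Groups that receive two or more squares have total mass $O(d\mu^2)=o(1)$. The other changes have mass $O(d\mu)$, on skeletons with $\Delta_J=O(d^{-1/2}+(d^2\mu)^{-1/2})$. They cost $O(\sqrt\nu+\sqrt\mu)=o(1)$.

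After these changes, the number of copies of $\bullet$ is $\sum_{j\le j_0}j\,\mathrm{Poi}(\kappa_j)$, with independent terms. By (S.8) and (P3), its law is within $o(1)$ of $\mathrm{Poi}(\Lambda_\bullet)$. The skeleton is therefore $\approx\mathrm{Po}(\Lambda)$.

**The private nodes.** Condition on the lines through $0$ and on all squares. These determine the skeleton. We may assume $|m-d|\le\sqrt d\log n$.

For a friend $i$, let $m_i\in[m-2R,m]$ be the number of friends on other lines, and let $y_i$ of these form a square with $i$. The private neighbours of $i$ have three sources.

- Its own line through $0$ supplies a number $v_i$, fixed by the conditioning. This is less than the degree of $i$ in that line, so (L1) gives $\mathbb E\sum_iv_i^2=O(Mc^2)=O(dc)$.
- The points $i+j$ with $j$ not a friend supply a $\mathrm{Bin}((M-1)(s-1)-m_i,\rho\beta)$ number. These variables are independent over $i$ and have variance $\sim d$.
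- If $j$ is a friend on another line and $\{i,j\}$ is not a square, then $i+j$ is private to $i$ with probability $q=(\rho\beta-\mu_*)/(1-\mu_*)\le\rho\beta$. It is private to $j$ with the same probability, and these two events are disjoint.

In the third source, replace each pair of disjoint events by independent events, one pair at a time. The resulting change of law is $q^2$ times a mixed second difference in coordinates $i$ and $j$. Each binomial from the second source has first difference of $\ell_1$-norm $O(d^{-1/2})$. One replacement therefore costs $O(q^2/d)$. By (S.7), all replacements together cost $O(dq^2)=O(c^3)$.

The private counts are now independent. The count at $i$ is $v_i$ plus a sum of independent Bernoulli variables with probabilities at most $\rho\beta$. By (S.6), that sum has mean

$$d_i=d-c-m_i\mu_*-q(y_i-m_i\mu_*)\sim d.$$

We have

$$d\mu-m_i\mu_*=O(\nu+\sqrt\nu\log n+\mu R)=o(1).$$

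Before conditioning on the squares, $y_i$ is $\mathrm{Bin}(m_i,\mu_*)$. The last term of $d_i$ thus has mean square $O(q^2d\mu)=o(1)$. Hence $\mathbb E\sum_i(d_i-\bar d)^2=o(d)$.

By (P4) and (P2), the squared Hellinger distance from independent $\mathrm{Poi}(\bar d)$ counts is

$$O\Big(\sum_{i\in F}\Big\{(\rho\beta)^2+\frac{v_i^2+(d_i-\bar d)^2}{d}\Big\}\Big).$$

Its expectation is $O(c^3+c)+o(1)=o(1)$. The view therefore has, up to $o(1)$, the law described in Lemma S1. This proves (c). ∎

### S2. Proof of Theorem 2

Put $\mu=np^2$ and $h=n^{k+1}p^{2k}$. Condition on $F$, with $m\sim d$. Uniformly over the subsets,

$$\mathbb EC_o(S_1,\ldots,S_k)=h\Big\{\prod_i\frac{|S_i|}m+o(1)\Big\},\qquad\mathbb EC'_o(S,S')=h\Big\{\frac{|S||S'|}{m^2}+o(1)\Big\}.$$

Each count $X$ is a sum of indicators that specified edges away from $o$ are present. Let $\bar\Delta$ be the sum of the joint probabilities over ordered pairs of indicators that share an edge, including equal pairs. Then $\mathrm{Var}\,X\le\bar\Delta$, and the inequality of Janson (1990) states that

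$$\mathbb P(X\le\mathbb EX-t)\le\exp\{-t^2/(2\bar\Delta)\}.$$

To bound $\bar\Delta$, fix the first indicator. Suppose the second shares $e\ge1$ edges with it, and that these edges touch $i$ of its friend positions and $j$ of its other positions. The expected number of completions is $O(h/(d^in^jp^e))$.

For $C_o$, the denominator is $n\mu^i=d^2\mu^{i-1}$ with $1\le i\le k$. For $C'_o$, it is at least $d^2$ if $i=1$. If $i=2$, it is $d^2$ times at most $k-1$ factors, each equal to $d$ or $\mu$. Consequently,

$$\bar\Delta=O(h^2/\Phi),\qquad\Phi=d^2\min(1,\mu^{k-1}).$$

The hypothesis gives $\Phi/d\to\infty$. A union bound over the $O(2^{km})$ choices of subsets shows that w.h.p. every count is at least its mean minus $o(h)$.

By Chebyshev's inequality, both total counts are $(1+o(1))h$ w.h.p. The complement of a product of subsets is a disjoint union of fewer than $2^k$ such products. The lower bounds therefore imply matching upper bounds, and $D_k(o)\to0$ in probability. ∎

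### S3. Proof of Theorem 3

Suppose the conclusion fails. Then there is a sequence $\eta\to0$, with graphs in $\mathcal G(\mathbf T,\eta)$, in which less than a fraction $\eta$ of the nodes reject. Let $\mathrm{vol}$ be the sum of the degrees. The rejecting nodes have total degree $o(\mathrm{vol})$.

For an accepting node $o$, put $\tau_o=h_o/\deg(o)$. For adjacent $u,v$, let $t(u,v)$ count the frames with $x=u$ and $z_1=v$. Apply (2.3) separately to the friends with positive and with negative deviation. For accepting $u$ and accepting $v$, respectively, this gives

$$\sum_{v\text{ adjacent to }u}\left|\frac{t(u,v)}{\tau_u}-1\right|\le2\eta\deg(u),\qquad\sum_{u\text{ adjacent to }v}\left|\frac{t(u,v)}{\tau_v}-1\right|\le2\eta\deg(v).$$

Call an edge $uv$ *sound* if both ends accept and $|\log(\tau_u/\tau_v)|\le3\sqrt\eta$. By Markov's inequality, only $o(\mathrm{vol})$ edges are unsound.

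For each position $w$ of $\mathsf K_{2,k}$, define a measure $Q_w$ on frames. If the node $o$ in position $w$ accepts, the frame has mass $1/(\tau_o\mathrm{vol})$. Otherwise it has mass zero.

The set of frames is invariant under exchanging $x,y$ and permuting the $z_i$. Hence (2.3) gives three facts for every $w$.

1. The total mass of $Q_w$ is $1+o(1)$.
2. The frames with an unsound edge at position $w$ have mass $o(1)$.
3. The frames in which $w$ has label $l$ and its neighbours have labels $l_1,l_2,\ldots$ have mass $\varpi_l\prod_iT_{ll_i}+o(1)$. Here $\varpi_l$ is the fraction of $\mathrm{vol}$ carried by label $l$.

Let $w,w'$ be adjacent positions. On frames whose edge $ww'$ is sound, $Q_w/Q_{w'}=1+o(1)$ uniformly. Facts 1 and 2 then give $\|Q_w-Q_{w'}\|_1=o(1)$.

Since $\mathsf K_{2,k}$ is connected, all the $Q_w$ induce the same limiting law on labellings along a subsequence. By fact 3, this law satisfies Definition 1. This contradicts the hypothesis. ∎

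### S4. Proofs of Proposition 1 and Corollary 1

Let $(X,Y;Z_1,\ldots,Z_k)$ be a labelling as in Definition 1. The law of $X$ is invariant under $\mathbf T^2$, so every label is uniform.

For (i), let $\varphi$ be an eigenvector for $\lambda$ with $\mathbb E\varphi(X)^2=1$. Conditioning on a node or on a common neighbour gives

$$\mathbb E\varphi(X)\varphi(Z_i)=\mathbb E\varphi(Y)\varphi(Z_i)=\lambda,\qquad\mathbb E\varphi(X)\varphi(Y)=\mathbb E\varphi(Z_i)\varphi(Z_j)=\lambda^2\quad(i\ne j).$$

Apply the Cauchy–Schwarz inequality to $\varphi(X)+\varphi(Y)$ and $\sum_i\varphi(Z_i)$. This yields

$$4k^2\lambda^2\le(2+2\lambda^2)\{k+k(k-1)\lambda^2\}.$$

Equivalently, $(1-\lambda^2)\{1-(k-1)\lambda^2\}\ge0$, contrary to the hypothesis.

For (ii), take $k=3$ and let $N=\#\{i:Z_i=X\}$, which is $\mathrm{Bin}(3,a)$. Conditioning on each $Z_i$ gives

$$\mathbb P(X=Y)=a^2+(1-a)b,\qquad\mathbb E\{N\,\mathbb I(X=Y)\}=3a^2.$$

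Take expectations in $(N-2)\,\mathbb I(X=Y)\le\mathbb I(N=3)$. We obtain $a^2-2(1-a)b\le a^3$, and hence $a^2\le2b$.

If $\lambda\ge1/2$, then $b<\lambda$ and $a^2>4\lambda b\ge2b$. If $K\lambda^2\ge2$, then $a^2>\lambda^2\ge2/K>2b$. This proves Proposition 1.

For Corollary 1(i), Theorem 1(c) shows that the expected average rejection probability in $G_n$ equals the size of the test plus $o(1)$. This remains true after conditioning on the events in (a) and (b). Some realization then does no better than the conditional expectation. Parts (ii) and (iii) follow from Theorems 2 and 3 and Proposition 1. ∎

## References

Bickel, P. J. and P. Sarkar (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society, Series B 78*, 253–273.

Blache, R., A. Couvreur, E. Hallouin, D. Madore, J. Nardi, M. Rambaud, and H. Randriam (2020). Anticanonical codes from del Pezzo surfaces with Picard rank one. *Transactions of the American Mathematical Society 373*, 5371–5393.

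Chung, F. and R. Graham (2002). Sparse quasi-random graphs. *Combinatorica 22*, 217–244.

Delsarte, P. and J.-M. Goethals (1975). Alternating bilinear forms over GF(q). *Journal of Combinatorial Theory, Series A 19*, 26–50.

Florescu, L. and W. Perkins (2016). Spectral thresholds in the bipartite stochastic block model. In *Conference on Learning Theory*, pp. 943–959.

Han, X., Y. X. R. Wang, Q. Yang, and X. Tong (2024). Individual-centered partial information in social networks. *Journal of Machine Learning Research 25*(230), 1–60.

Janson, S. (1990). Poisson approximation for large deviations. *Random Structures & Algorithms 1*, 221–229.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *The Annals of Statistics 44*, 401–424.

Odrzygóźdź, T. (2019). Bent walls for random groups in the square and hexagonal model. *arXiv:1906.05417*.

Oppenheim, I. (2018). Local spectral expansion approach to high dimensional expanders part I: Descent of spectral gaps. *Discrete & Computational Geometry 59*, 293–330.

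Orlef, D. and T. Odrzygóźdź (2026). Random groups in the square model have property (T) at densities over 5/12. *arXiv:2609.24037*.

Pavese, F. (2023). On 4-general sets in finite projective spaces. *arXiv:2305.13838*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Zacharovas, V. and H.-K. Hwang (2010). A Charlier–Parseval approach to Poisson approximation and its applications. *Lithuanian Mathematical Journal 50*, 88–119.

Zhu, X., X. Han, and Q. Yang (in press). Inference of community numbers in partial networks. *Statistica Sinica*. doi:10.5705/ss.202024.0305.

Żuk, A. (2003). Property (T) and Kazhdan constants for discrete groups. *Geometric and Functional Analysis 13*, 643–670.
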